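# A SHORT PROOF OF THE HANNAN–HUANG BOUND FOR SYMMETRIZED PRODUCT MEASURES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** For a finite signed measure $\tau$ on a power $(\mathscr X,\mathscr B)^N$ of a measurable space, write $\|\tau\|=\sup_C|\tau(C)|$ and write $\tau^*$ for the mean of its images under the permutations of coordinates. Let $F_0,F_1$ be any probability measures on $\mathscr B$, with $d=\|F_0-F_1\|$. For $N_1\ge0$, $N_0\ge1$ and $\tau=F_1^{N_1}\times F_0^{N_0}-F_1^{N_1+1}\times F_0^{N_0-1}$, we prove

$$\|\tau^*\|^2\le L(d)\left(\frac1{N_1+1}+\frac1{N_0}\right),\qquad L(d)=\frac{d}{4(1-d)},\tag{T 1}$$

where $L(1)=\infty$. The main theorem of Hannan and Huang (1972) is this inequality with $K(d)=.5012\cdots d(1-d)^{-3/2}\ge2L(d)$ in place of $L(d)$. Our proof draws one observation too many, deletes one, and applies the Schwarz inequality. The factor $\frac14$ in $L$ cannot be lowered. Their bounds for $m+1$ distinct factors follow, under their hypotheses and with smaller constants.

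**1. Introduction.** Section 2 expresses $\|\tau^*\|$ through symmetric functions. Section 3 proves (T 1) as Theorem 1 and shows that a three-point example is the worst case. Section 4 deduces Theorems 2, 3 and 4 by changing one factor at a time. Each theorem implies the one with the same number in Hannan and Huang (1972), hereafter HH. No result of HH is assumed.

Theorem 1 of HH quantifies a limit theorem of Hannan (1953). Its proof passes to an $\mathscr L_2$-norm relative to a power of a mixture of $F_0$ and $F_1$, and evaluates that norm by generalized binomial probabilities. It then needs a lower bound for modal binomial probabilities, a Fourier bound for second differences, a maximization using tables of Bessel functions, and a separate estimate for small $N$. Here the identity (6) replaces all of these steps.

Later bounds of the same order rest on likelihood ratios. Greenshtein and Ritov (2009, Section 3) have a short argument for two factors when the ratio has finite variance. Han and Niles-Weed (2024) allow any number of distinct factors from a family of finite $\chi^2$-diameter. Neither hypothesis follows from $d<1$, and both fail in the three-point example.

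We start from the splitting of two measures into a common part and two remainders, familiar from maximal coupling. Balle, Bell, Gascón and Nissim (2019) applied this splitting to randomly permuted samples in differential privacy, and they too conditioned on which observations come from the common part. Feldman, McMillan and Talwar (2020) and Wang et al. (2023) used related splittings to reduce problems with bounded likelihood ratios to binomial counts. The three-point example is due to HH, who computed its norm as a mean absolute difference of binomial proportions. What we add is the deletion argument, which shows that their formula for the example is an upper bound for every pair of measures at the same distance.

**2. Symmetric functions.** Write $\tau(f)=\int f\,d\tau$, and let $f^*$ be the mean of $f$ over the permutations of its arguments, so that $\tau^*(f)=\tau(f^*)$. Let $\mathscr S$ be the class of symmetric measurable $f$ with $|f|\le\frac12$. If $\tau(1)=0$, then

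$$\|\tau^*\|=\sup\{|\tau(f)|:f\in\mathscr S\}.\tag{1}$$

Indeed, $\tau^*(C)=\tau(1_C^*-\frac12)$ gives one inequality. The other holds because $\tau(f)=\int_0^1\tau^*\{f+\frac12>t\}\,dt$ for $f\in\mathscr S$.

Integrating out some arguments of a member of $\mathscr S$ against a probability measure $P$ leaves a symmetric function bounded by $\frac12$. Hence, again for $\tau(1)=0$,

$$\|(\tau\times P)^*\|\le\|\tau^*\|.\tag{2}$$

These two facts correspond to (14) and Lemma 1 of HH. The second is needed only in Section 4.

**3. Two distinct factors; deletion of one observation.**

THEOREM 1. *Let $F_0,F_1$ be probability measures with $d=\|F_0-F_1\|$. For integers $N_1\ge0$ and $N_0\ge1$, let $\tau=F_1^{N_1}\times F_0^{N_0}-F_1^{N_1+1}\times F_0^{N_0-1}$. Then*

$$\|\tau^*\|^2\le\frac{d}{4(1-d)}\left(\frac1{N_1+1}+\frac1{N_0}\right).\tag{3}$$

PROOF. We may assume $0<d<1$. The measure $F_0\wedge F_1$, whose density is the minimum of the densities of $F_0$ and $F_1$ relative to $F_0+F_1$, has mass $1-d$. So there are probability measures $G,H_0,H_1$ with

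$$F_i=(1-d)\cdot G+d\cdot H_i,\qquad i=0,1.\tag{4}$$

With $N=N_0+N_1$, draw $N+1$ independent pairs $(I_k,X_k)$, of which $N_0$ have type 0 and $N_1+1$ have type 1. A pair of type $i$ is drawn as follows. With probability $1-d$, set $I_k=1$, call $k$ *marked*, and draw $X_k$ from $G$. Otherwise set $I_k=0$ and draw $X_k$ from $H_i$. By (4), $X_k$ has law $F_i$.

Fix $f\in\mathscr S$, and let $Z_k$ be the value of $f$ at the $N$ observations left after deleting $X_k$. Then

$$EZ_k=\begin{cases}(F_1^{N_1}\times F_0^{N_0})(f)&\text{if $k$ has type 1,}\\ (F_1^{N_1+1}\times F_0^{N_0-1})(f)&\text{if $k$ has type 0.}\end{cases}\tag{5}$$

Let $Z=Z_j$, where $j$ is the first marked index, and let $Z=0$ if no index is marked.

Condition on $\mathbf I=(I_1,\dots,I_{N+1})$. The marked observations are then i.i.d. and independent of the rest. So, if $k$ is marked, interchanging $X_j$ and $X_k$ preserves the conditional law. Since $f$ is symmetric, it also turns $Z_j$ into $Z_k$. Thus $E(Z\mid\mathbf I)=E(Z_k\mid\mathbf I)$ on $\{I_k=1\}$. As $Z_k$ is independent of $I_k$,

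$$E(I_kZ)=E(I_kZ_k)=(1-d)EZ_k\qquad\text{for every }k.\tag{6}$$

Let $U_i$ be the proportion of marked indices among those of type $i$. Average (6) over each type and subtract. By (5),

$$(1-d)\,\tau(f)=E[(U_1-U_0)Z].\tag{7}$$

Now $|Z|\le\frac12$, and $U_0,U_1$ are independent binomial proportions with the same mean $1-d$. Therefore (1) and the Schwarz inequality give

$$2(1-d)\|\tau^*\|\le E|U_1-U_0|\le\left\{d(1-d)\left(\frac1{N_1+1}+\frac1{N_0}\right)\right\}^{1/2},\tag{8}$$

which proves (3). ∎

REMARK. If the constant of HH is all that is wanted, one can also finish from (4) by applying the averaging device of Greenshtein and Ritov (2009) to each pair $(F_i,G)$. Under $F_0$, the density $h$ of $G$ has mean 1 and is at most $(1-d)^{-1}$, so its variance is at most $4L(d)$. Let $R=F_1^{N_1}\times F_0^{N_0-1}$, and let $\bar h$ be the mean of $h$ over the last $N_0$ coordinates. For $f\in\mathscr S$, symmetry gives

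$$|(R\times G-R\times F_0)(f)|=|(R\times F_0)((\bar h-1)f)|\le\{L(d)/N_0\}^{1/2}.$$

In the same way $|(R\times G-R\times F_1)(f)|\le\{L(d)/(N_1+1)\}^{1/2}$. Adding and squaring gives twice the bound (3), which is still within that of HH. The deletion argument avoids this loss, as the example shows.

EXAMPLE. Following HH, take $\mathscr X=\{0,\frac12,1\}$ and $0<d<1$, and give $F_i$ mass $d$ at $i$ and mass $1-d$ at $\frac12$. Let $M_i$ count the coordinates equal to $i$, and put

$$f=\tfrac12\operatorname{sgn}\left(\frac{M_0}{N_0}-\frac{M_1}{N_1+1}\right).$$

The marked observations are those equal to $\frac12$, and deleting one of them changes neither count. Hence $Z=\frac12\operatorname{sgn}(U_1-U_0)$, both sides being 0 when nothing is marked. By (7) and (1), the first inequality in (8) is an equality. Thus, for every $N_0\ge1$, $N_1\ge0$ and $0<d<1$, this pair maximizes $\|\tau^*\|$ among all pairs at distance $d$.

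When $N_1=0$, we have $E|U_1-U_0|=(1-d)E(1-U_0)+d\,EU_0=2d(1-d)$, so $\|\tau^*\|=d$. At $d=\frac12$, the two sides of (3) are $\frac14$ and $\frac14(1+1/N_0)$. Letting $N_0\to\infty$ shows that the factor $\frac14$ in (3) cannot be lowered.

**4. Several distinct factors.** Let $F_0,\dots,F_m$ be probability measures. Let $(N_0,\dots,N_m)$ and $(N_0',\dots,N_m')$ be distinct vectors of nonnegative integers, each with sum $N$. In the notation of HH,

$$\tau=\mathop{\times}_iF_i^{N_i}-\mathop{\times}_iF_i^{N_i'},\qquad d_{ij}=\|F_i-F_j\|,\qquad\delta_i=N_i'-N_i,\qquad\Lambda_i=(N_i\wedge N_i')+1.$$

Put $P=\times_iF_i^{\Lambda_i-1}$ and $D=\frac12\sum|\delta_i|$. The order of the factors does not affect the symmetrization of a product, so we may take the two products in $\tau$ to be

$$P\times F_{s_1}\times\cdots\times F_{s_D}\qquad\text{and}\qquad P\times F_{t_1}\times\cdots\times F_{t_D}.$$

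Here each $i$ occurs $|\delta_i|$ times, among the $s_r$ if $\delta_i<0$ and among the $t_r$ if $\delta_i>0$.

In any product of $P$ with $D$ further factors, changing one of those factors from $F_i$ to $F_j$, $j\ne i$, moves the symmetrization by at most

$$c_{ij}=\{L(d_{ij})(\Lambda_i^{-1}+\Lambda_j^{-1})\}^{1/2}\tag{9}$$

in norm. This follows from (2) and Theorem 1, since the difference is, up to order, the product of $F_i^{\Lambda_i}\times F_j^{\Lambda_j-1}-F_i^{\Lambda_i-1}\times F_j^{\Lambda_j}$ with a probability measure. Each proof below turns $s_r$ into $t_r$ for $r=1,\dots,D$ and adds the costs (9).

THEOREM 2. *If $m=1$, then $\|\tau^*\|^2\le L(d_{01})\,\delta_1^2\,(\Lambda_0^{-1}+\Lambda_1^{-1})$.*

PROOF. There are $D=|\delta_1|$ changes, each of cost $c_{01}$. ∎

THEOREM 3. *Suppose exactly $n+1$ of the $\delta_i$ are non-zero, and let $d=\max\{d_{ij}:\delta_i\delta_j\ne0\}$. Then*

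$$\|\tau^*\|^2\le(n+1)L(d)\sum_i\delta_i^2\Lambda_i^{-1}\le nK(d)\sum_i\delta_i^2\Lambda_i^{-1}.$$

PROOF. Change each $s_r$ directly to $t_r$. Since $L$ is increasing and $(x+y)^{1/2}\le x^{1/2}+y^{1/2}$,

$$\|\tau^*\|\le\sum_rc_{s_rt_r}\le L(d)^{1/2}\sum_i|\delta_i|\Lambda_i^{-1/2}.$$

The Schwarz inequality, applied to the $n+1$ non-zero terms, gives the first bound. The second follows from $n\ge1$ and $2L\le K$. ∎

THEOREM 4. *Suppose the graph on $\{0,\dots,m\}$ that joins $i$ to $j$ when $F_i\not\perp F_j$ is connected, and let $\check d=\max\{d_{ij}:F_i\not\perp F_j\}$. Then*

$$\|\tau^*\|^2\le\tfrac12\,mL(\check d)\Big(\sum_i|\delta_i|\Big)^2\sum_i\Lambda_i^{-1}.$$

PROOF. Move each $s_r$ to $t_r$ along a shortest path in the graph. Such a path has at most $m$ edges, and each vertex lies on at most two of them. By (9) and the Schwarz inequality, its total cost is at most $\{2mL(\check d)\sum_i\Lambda_i^{-1}\}^{1/2}$. Multiply by $D=\frac12\sum|\delta_i|$ and square. ∎

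## REFERENCES

BALLE, B., BELL, J., GASCÓN, A. and NISSIM, K. (2019). The privacy blanket of the shuffle model. arXiv:1903.02837.

FELDMAN, V., MCMILLAN, A. and TALWAR, K. (2020). Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. arXiv:2012.12803.

GREENSHTEIN, E. and RITOV, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* **57** 266–275. arXiv:0802.1319.

HAN, Y. and NILES-WEED, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

HANNAN, J. F. (1953). Asymptotic solutions of compound decision problems. UNC Institute of Statistics Mimeo Series No. 68.

HANNAN, J. and HUANG, J. S. (1972). A stability of symmetrization of product measures with few distinct factors. *Ann. Math. Statist.* **43** 308–319.

WANG, S. et al. (2023). Privacy amplification via shuffling: unified, simplified, and tightened. arXiv:2304.05007.
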